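# Optimal Stability Rates for Bagging on Compact Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagging stabilizes any bounded algorithm whose outputs can be averaged in a Hilbert space, but many algorithms return directions, rotations, subspaces, or labels. We determine the optimal assumption-free stability of bagging on every compact manifold and every finite simplicial complex, among aggregation rules that respect a near-consensus of the bags. The answer is topological. Deterministic rules can attain the Hilbert-space rate $1/n$ when the space is contractible. Otherwise none of them, the Fréchet mean included, has mean-square stability tending to zero. With a random seed, the optimal rate is $1/n$ on simply connected spaces, $(\log n)/n$ on all other connected spaces, and $1/\sqrt n$ on disconnected spaces. The same classification, with $n$ replaced by $n^2$, holds for arbitrary stabilization procedures with unlimited refitting. For unit vectors and principal subspaces, we give explicit rate-optimal rules whose guarantees do not depend on the ambient dimension.

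## 1 Introduction

An algorithm is stable if deleting one observation barely changes its output. Stability supports generalization bounds (Bousquet and Elisseeff, 2002), and it matters in its own right when the output will be interpreted. Because it is hard to verify for a black box, one would like to enforce it from the outside. For which kinds of output is this possible, and at what rate?

For vectors, bagging gives an answer. One runs the algorithm on resampled data sets and averages the results (Breiman, 1996). Soloff et al. (2024a,b) proved that this yields mean-square stability $O(1/n)$ for every algorithm with values in a bounded convex subset of a Hilbert space, on every data set. They define stability in an arbitrary metric space, but their guarantees require convexity. This leaves open the case of nonconvex outputs, such as a principal subspace, a rotation, or a direction. The usual substitute for the average is the Fréchet mean, which can jump when the outputs are spread out. With a black box, such spread cannot be ruled out.

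We settle the question for all compact manifolds, and more generally for all finite simplicial complexes. The only requirement on the aggregation rule is *faithfulness*: if the outputs of the bags are concentrated near a point, then the aggregate is near that point. Without such a requirement, a constant rule would be perfectly stable. As in the definition of Soloff et al. (2024b), a procedure may use a random seed that stays fixed when an observation is deleted.

Table 1 gives the result. Curvature affects only the constants. For rules with a seed, the rate is determined by connectedness and the fundamental group.

| Output space | Examples | Bagging | Any wrapper | Without a seed |
|---|---|---|---|---|
| Contractible | balls, finite trees | $1/n$ | $1/n^2$ | same rates |
| Simply connected, not contractible | spheres of dimension $\ge2$ | $1/n$ | $1/n^2$ | $1$ |
| Connected, not simply connected | circle, rotations, real subspaces | $(\log n)/n$ | $(\log n)/n^2$ | $1$ |
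| Disconnected | labels, rankings | $1/\sqrt n$ | $1/n$ | $1$ |

*Table 1: Optimal mean-square stability with bags of size $n/2$. Every entry is a matching upper and lower bound, up to constants depending on the space and the faithfulness constant. A wrapper may inspect the data and refit the algorithm without limit.*

The paper makes four contributions.

1. We construct a faithful aggregation rule on every finite simplicial complex that attains the rates in Table 1. The guarantee covers general resampling schemes and finitely many bags.
2. We prove matching lower bounds for every faithful rule, for the bootstrap and for subsampling at every bag size.
3. We determine the optimal rates for arbitrary wrappers. Thus the topological losses persist beyond bagging.
4. We give efficient rules for spheres and principal subspaces, with constants independent of the ambient dimension.

Section 2 discusses earlier work, and Section 3 states the problem. Sections 4 and 5 contain the upper and lower bounds. Section 6 gives the explicit algorithms, and Section 7 discusses scope. All proofs are in Appendix A.

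## 2 Background

Two lines of work meet in this problem. One concerns stability through resampling. The other concerns the singularities that topology forces on a map.

### 2.1 Assumption-free stability and averaging

Soloff et al. (2024a) established assumption-free stability of bagging for real outputs. Soloff et al. (2024b) extended it to convex subsets of Hilbert spaces and, under an approximation condition, of Banach spaces. The recent extensions to general ensembles (Barber and Samworth, 2026) and feature bagging (Ma and Sun, 2026) also use convex output sets in Hilbert spaces. For labels and rankings, stability has been obtained by returning a set of candidates (Soloff et al., 2024c; Liang et al., 2025). We require a single point of the original space.

On curved spaces, Fréchet means are well behaved under nonpositive curvature or when the law is supported in a sufficiently small ball (Afsari, 2011; Boukhateb et al., 2026). On a closed manifold, such localization would be an assumption on the black box, and we do not make it.

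### 2.2 Topological obstructions and random projections

It is classical that continuous averaging is tied to contractibility (Eckmann, 1954; Chichilnisky and Heal, 1983). Ellis (2013) studies the singular sets that topology forces on procedures such as plane fitting, and Chase et al. (2023) use topology to limit replicability. Our lower bound for deterministic rules belongs to this tradition.

The sharp rates for seeded rules draw on geometric analysis. Randomly displacing the singular set of a projection is a device of Federer and Fleming (1960) and Hardt and Lin (1987). For finite sets it amounts to correlated rounding (Kleinberg and Tardos, 2002). Our logarithmic lower bound is a discrete form of the energy of a vortex (Bethuel et al., 1994; Sandier, 1998; Jerrard, 1999). We prove the versions we need. What is new is the reduction between leave-one-out stability and these geometric quantities, and the optimal rates that follow from it.

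## 3 Problem setup and aggregation rules

### 3.1 Output spaces and rate functions

A *polyhedral space* is a metric space $(M,\mathsf d)$ with at least two points that is bi-Lipschitz homeomorphic to a finite simplicial complex. This includes finite metric spaces. By smooth triangulation (Whitehead, 1940), it also includes compact Riemannian manifolds, with or without boundary.

A bi-Lipschitz change of metric affects only constants. In the general results we therefore take
$$
M=|K|\subset\Delta:=\Big\{x\in[0,1]^V:\sum_v x_v=1\Big\},
$$
where $K$ is a complex with vertex set $\{1,\dots,V\}$ and $\mathsf d(x,y)=|x-y|$ is Euclidean.

Set $j(M)=0$ if $M$ is disconnected, $j(M)=1$ if it is connected but not simply connected, and $j(M)=2$ if it is simply connected. For $0\le s\le1$, define
$$
\psi_0(s)=\sqrt s,\qquad \psi_1(s)=s\log(e/s),\qquad \psi_2(s)=s,
$$
and let $\psi_j(s)=1$ for $s\ge1$. Write $\psi_M=\psi_{j(M)}$. These functions are concave and nondecreasing, and $\psi_j(as)\le a\psi_j(s)$ for $a\ge1$.

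### 3.2 Resampling and conditional laws

Let $\mathcal A$ be a possibly randomized algorithm with values in $M$, and let $D=(Z_1,\dots,Z_n)$ be a data set with $n\ge2$. Write $D^{\setminus i}$ for $D$ with its $i$th entry deleted.

A *bag* is a random finite sequence of indices. Its law is *admissible* if it is invariant under relabeling, each index appears with probability $p<1$, and appearances of distinct indices are nonpositively correlated. On $D^{\setminus i}$, the bag is drawn conditionally on omitting $i$. The main examples are *subbagging*, which draws $m$ indices without replacement for some $1\le m<n$, and the *bootstrap*, which draws $n$ indices with replacement.

Let $\mu$ be the law of the output of $\mathcal A$ on a random bag. Let $\mu_i$ be its conditional law given that $i$ is omitted. Put
$$
\lambda:=\frac1{n-1}\cdot\frac p{1-p}.
$$

**Theorem 1 (Soloff et al., 2024b, Theorem 6).** *Suppose the outputs lie in a closed convex subset $\mathcal W$ of a separable Hilbert space, and all of $\mathcal W$ is within distance $R$ of one of its points. For every admissible scheme,*
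$$
\frac1n\sum_{i=1}^n\Big\|\int y\,d\mu(y)-\int y\,d\mu_i(y)\Big\|^2\le R^2\lambda .
$$

On $M$, the integral must be replaced by a rule that turns a law into a point.

**Definition 2 (Faithful aggregation rule).** An aggregation rule assigns a point $G(\mu;\xi)\in M$ to each probability measure $\mu$ on $M$ and each value of a random seed $\xi$, measurably in $\xi$. It is *unseeded* if it ignores $\xi$. It is *$L$-faithful* if, for all $\mu$, $\xi$, and $z\in M$,
$$
\mathsf d(G(\mu;\xi),z)\le L\Big(\int \mathsf d(y,z)^2\,d\mu(y)\Big)^{1/2}.
$$
Its mean-square stability is
$$
\beta^2(G):=\sup_{\mathcal A,D}\ \frac1n\sum_{i=1}^n\mathbb E_\xi\,\mathsf d\big(G(\mu;\xi),G(\mu_i;\xi)\big)^2 .
$$

Taking $z$ to be the estimand shows that a faithful rule multiplies the squared risk of a single bag by at most $L^2$. The linear mean is $1$-faithful. By the triangle inequality, every selection of the Fréchet mean is $2$-faithful.

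### 3.3 General wrappers

An aggregation rule sees only the law of the outputs. We also consider procedures with no such restriction.

**Definition 3 (Faithful wrapper).** Fix $n$ and let $m=\lfloor n/2\rfloor$. A wrapper assigns a point $W(\mathcal A,D;\xi)\in M$ to each deterministic algorithm, each data set of size $n$ or $n-1$, and each seed, measurably in $\xi$. It is *$L$-faithful* if, for all arguments and all $z\in M$,
$$
\mathsf d(W(\mathcal A,D;\xi),z)\le L\max_{|S|=m}\mathsf d(\mathcal A(D_S),z),
$$
where $D_S$ is the subsequence indexed by $S$. Its stability $\beta^2(W)$ is the supremum, over $\mathcal A$ and data sets of size $n$, of
$$
\frac1n\sum_{i=1}^n\mathbb E_\xi\,\mathsf d\big(W(\mathcal A,D;\xi),W(\mathcal A,D^{\setminus i};\xi)\big)^2 .
$$

## 4 Stable aggregation by seeded retraction

Our rule takes the barycenter in $\Delta$ and maps it back to $M$. Constants in this section depend only on $M$.

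### 4.1 Returning to the output space

Unless $M$ is contractible, a map from $\Delta$ to $M$ that fixes $M$ must have discontinuities. The construction below confines them to a set of codimension at least $j(M)+1$ and uses the seed to move that set.

**Proposition 4 (Seeded retraction).** *There are a random map $R_\xi:\Delta\to M$ and a constant $C$ such that, for all $x,x'\in\Delta$:*

1. *$|R_\xi(x)-z|\le C|x-z|$ for every $z\in M$ and every seed;*
2. *$\mathbb P\big(|R_\xi(x)-R_\xi(x')|\ge\varepsilon\big)\le C(|x-x'|/\varepsilon)^{j(M)+1}$ for every $\varepsilon>0$;*
3. *$\mathbb E|R_\xi(x)-R_\xi(x')|^2\le C\psi_M(|x-x'|^2)$.*

*If $M$ is contractible, $R_\xi$ can be chosen not to depend on $\xi$.*

### 4.2 Stability guarantees

Since $\psi_M$ is concave, the last estimate can be averaged over the deleted index.

**Theorem 5 (Upper bound for bagging).** *The rule $G(\mu;\xi)=R_\xi(\int y\,d\mu(y))$ is $C$-faithful, and for every admissible scheme*
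$$
\beta^2(G)\le C\psi_M(\lambda).
$$
*It is unseeded if $M$ is contractible. If each of $\mu,\mu_i$ is replaced by the empirical law of $B$ independent bag outputs, drawn independently of $\xi$, the bound becomes $C\psi_M(\lambda+1/B)$.*

When $M$ is connected, part 2 of Proposition 4 and Theorem 1 also give
$$
\frac1n\sum_{i=1}^n\mathbb P\big(\mathsf d(G(\mu;\xi),G(\mu_i;\xi))\ge\varepsilon\big)\le\frac{C\lambda}{\varepsilon^2}.
$$
Thus the Hilbert-space tail guarantee holds, up to a constant, on every connected polyhedral space.

With unlimited refitting, the barycenter can be replaced by an average of max–min statistics over subsets. The interlacing of such statistics is known from differential privacy (Fang et al., 2022; Linder et al., 2025).

**Theorem 6 (Upper bound for wrappers).** *There is a $C$-faithful wrapper with $\beta^2(W)\le C\psi_M(n^{-2})$. It is unseeded if $M$ is contractible.*

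## 5 Topological lower bounds

To prove optimality, we apply an arbitrary rule to a family of laws indexed by a grid. This produces a map from the grid to $M$. Stability bounds its increments, while faithfulness fixes its behavior near the boundary.

### 5.1 From deletions to grid maps

The first lemma shows that every small relative change of a law can be produced by deleting an observation.

**Lemma 7 (Small tilts arise from deletions).** *Consider subbagging or the bootstrap. There is $\theta\in[\sqrt\lambda/32,1]$ such that, for every rule $G$ and all finitely supported probability measures with $|\nu-\mu|\le\theta\mu$,*
$$
\mathbb E_\xi\,\mathsf d(G(\mu;\xi),G(\nu;\xi))^2\le3\beta^2(G).
$$

The second lemma is deterministic. Given a Lipschitz map $f:\partial[-1,1]^k\to M$, put $F(x)=f(x/|x|_\infty)$ for $x\ne0$. For $u:\mathbb Z^k\to M$ and a nearest-neighbor edge $e=\{x,x'\}$, write $g(e)=|u(x)-u(x')|$. Let $E_N$ be the set of edges contained in $[-2N,2N]^k$.

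**Lemma 8 (Energy of a grid map).** *There are $\varepsilon_0,c>0$ and an integer $N_0\ge2$, depending only on $M$ and $f$, with the following property. Suppose $N\ge N_0$ and*
$$
|u(x)-F(x)|\le\varepsilon_0\quad\text{whenever }|x|_\infty\ge N. \tag{1}
$$

- *(a) If $k=1$ and $f(-1)\ne f(1)$, then $\sum_{e\in E_N}g(e)^2\ge c/N$.*
- *(b) If $f$ is not null-homotopic, then $\max_{e\in E_N}g(e)\ge c$.*
- *(c) If $k=2$, $M$ is connected, and $f$ is not null-homotopic, then $\sum_{e\in E_N}g(e)^2\ge c\log N$.*

### 5.2 Optimality and the role of faithfulness

A seed can move the large increments around the grid, but the bounds of Lemma 8 hold for each of its values. This leads to the lower bounds.

**Theorem 9 (Lower bounds).** *For every polyhedral space $M$ and every $L\ge1$, there are $c>0$ and $n_0$ such that the following hold.*

1. *For subbagging with any $1\le m<n$, and for the bootstrap, every $L$-faithful rule satisfies $\beta^2(G)\ge c\,\psi_M(\lambda)$.*
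2. *For $n\ge n_0$, every $L$-faithful wrapper satisfies $\beta^2(W)\ge c\,\psi_M(n^{-2})$.*
3. *If $M$ is not contractible, both lower bounds improve to $c$ for unseeded procedures.*

Theorems 5, 6, and 9 prove Table 1 for every sufficiently large fixed $L$. A closed manifold of positive dimension is never contractible. Hence, on every such manifold, every fixed selection of the Fréchet mean has $\beta^2$ bounded away from zero.

Faithfulness need not hold for every seed in the first part. It suffices that it fail with probability at most $c\lambda$ for each pair $(\mu,z)$; see Appendix A.6.

A first-moment version of faithfulness does not suffice, however. On the unit circle, consider the log–exp average $\exp_\xi(\int\log_\xi y\,d\mu(y))$, called the tangential projection by You (2026), at a uniformly random base point $\xi$. Theorem 1 gives it stability $\pi^2\lambda$. The cut point of $\xi$ falls on the short arc between $y$ and $z$ with probability $\mathsf d(y,z)/2\pi$, so the expected distance from the aggregate to $z$ is at most $2\int\mathsf d(y,z)\,d\mu(y)$. Yet for every seed, two arbitrarily close outputs placed symmetrically about the cut point are averaged to the opposite side of the circle. Excluding such failures costs the logarithm.

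## 6 Dimension-free algorithms for directions and subspaces

The general construction uses a triangulation, which may be very large. For two common output spaces there are direct rules. Both use only the linear mean of the outputs.

### 6.1 Unit vectors

Let $M$ be the unit sphere of $\mathbb R^d$, $d\ge3$, with the chordal metric.

**Algorithm 1 (Aggregation of directions).** The seed $\xi$ is uniform in the unit ball of a fixed three-dimensional subspace.

1. Compute $x=\int y\,d\mu(y)$ and $u=x+(1-|x|)\xi$.
2. Return $u/|u|$, or a fixed unit vector if $u=0$.

**Proposition 10 (Directions).** *Algorithm 1 is $4$-faithful and has $\beta^2\le400\lambda$ for every admissible scheme.*

### 6.2 Principal subspaces

Now let $M$ be the set of rank-$r$ orthogonal projectors on $\mathbb R^d$, $1\le r<d$, with the Frobenius metric. This space is connected and not simply connected, so Theorem 9 forces a logarithm. Write $e_i(X)$ for the $i$th largest eigenvalue of a symmetric matrix $X$, and $X_+$ for its positive part.

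**Algorithm 2 (Aggregation of subspaces).** Fix $Q\in M$. The seed is a standard Gaussian matrix $\Gamma\in\mathbb R^{d\times5r}$.

1. Compute $X=\int P\,d\mu(P)$.
2. Set $Y=(X-\tfrac13I)_++(\tfrac23-e_r(X))_+\,Q$.
3. If $Y$ has rank $r$, return the projector onto its range. Otherwise return the projector onto $r$ leading eigenvectors of $Y\Gamma\Gamma^\top Y$.

**Theorem 11 (Subspaces).** *Algorithm 2 is $5\sqrt r$-faithful, and for every admissible scheme*
$$
\beta^2\le C_r\,\psi_1(\lambda),
$$
*where $C_r$ is bounded by a polynomial in $r$ and does not depend on $d$.*

Thus any method that estimates an $r$-dimensional subspace can be given stability $O((\log n)/n)$, with no eigengap assumption and no dependence on $d$.

## 7 Conclusion

We determined the optimal assumption-free stability rate on every polyhedral output space, for bagging and for arbitrary wrappers. Without a seed, stability is possible exactly on contractible spaces. With a seed it is always possible, and the Euclidean rate is attained exactly on simply connected spaces.

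The results concern rates in $n$ for a fixed compact space. The constants in the general construction depend on a triangulation, and we have not optimized the dependence on $r$ in Theorem 11. The wrapper of Theorem 6 uses exponentially many refits and serves to identify the limit of what is possible. We have not determined the optimal rates when faithfulness is required only in mean square over the seed.

## A Proofs of theoretical results

### A.1 Proof of Proposition 4

Write $j=j(M)$. Let $K'$ consist of $K$ together with all faces of $\Delta$ of dimension at most $j$.

*A retraction from $|K'|$ to $M$.* Start with the identity on $M$ and extend it over the added faces in order of dimension. If $j=0$, no face is added. The map extends over an added edge because $M$ is connected, and over an added triangle because $M$ is simply connected. By relative simplicial approximation (Zeeman, 1964), each extension can be taken piecewise linear. The resulting retraction $\Theta:|K'|\to M$ is piecewise linear on a compact polyhedron, hence Lipschitz.

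If $M$ is contractible, the induction continues over all faces of $\Delta$. It gives a Lipschitz retraction $\Delta\to M$, which has all three properties.

*Rounding from $\Delta$ to $|K'|$.* Let $\xi_1,\dots,\xi_V$ be independent and uniform on $[1,2]$. Define
$$
t(x)=\max_{\sigma\notin K'}\ \min_{v\in\sigma}\xi_vx_v,
\qquad
u_v(x)=\big(x_v-t(x)/\xi_v\big)_+ .
$$
Here $\sigma$ ranges over nonempty vertex sets that are not faces, and $t=0$ if there are none.

The support of $u(x)$ is $\{v:\xi_vx_v>t(x)\}$. By the definition of $t$, it is empty or a face of $K'$. Set $R_\xi(x)=\Theta(u(x)/|u(x)|_1)$, interpreting $0/|0|_1$ as a fixed vertex.

We have $|u(x)-u(x')|_\infty\le3|x-x'|_\infty$. Also, in any norm,
$$
\Big\|\frac u{\|u\|}-\frac{u'}{\|u'\|}\Big\|\le\frac{2\|u-u'\|}{\|u\|}\qquad(u\ne0). \tag{2}
$$
This remains true for $u'=0$ if the second quotient is any unit vector. Therefore
$$
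|R_\xi(x)-R_\xi(x')|\le\frac{C|x-x'|}{|u(x)|_1}\qquad\text{whenever }u(x)\ne0. \tag{3}
$$
If $z\in M$, every non-face contains a vertex with $z_v=0$. Thus $t(z)=0$, $u(z)=z$, and $R_\xi(z)=z$. Applying (3) at $z$ proves part 1.

*The denominator is rarely small.* If $K'$ has no non-faces, then $|u(x)|_1=1$. Otherwise, let $y_{(1)}\ge y_{(2)}\ge\cdots$ be the ordered values of $\xi_vx_v$. Every non-face has at least $j+2$ vertices, so $t(x)\le y_{(j+2)}$ and
$$
|u(x)|_1\ge\tfrac12\big(y_{(1)}-y_{(j+2)}\big).
$$
Suppose $|u(x)|_1\le s\le1/(4V)$. Since $y_{(1)}\ge1/V$, the top $j+2$ values are at least $1/(2V)$. The corresponding coordinates therefore satisfy $x_v\ge1/(4V)$, and for such a coordinate $\xi_vx_v$ has density at most $4V$.

Fix an ordered choice of $j+2$ such coordinates and condition on the first value. Each of the others falls within $2s$ below it with probability at most $8Vs$, independently. A union bound gives
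$$
\mathbb P(|u(x)|_1\le s)\le V^{j+2}(8Vs)^{j+1}.
$$
This is also true for $s>1/(4V)$, where the right side exceeds one. Together with (3), it proves part 2.

*Integration.* If $0\le Z\le2$, $0<h\le1$, and $\mathbb P(Z\ge\varepsilon)\le C(h/\varepsilon)^{j+1}$ for all $\varepsilon>0$, then
$$
\mathbb EZ^2\le h^2+2Ch^{j+1}\int_h^2\varepsilon^{-j}\,d\varepsilon\le(1+4C)\,\psi_j(h^2). \tag{4}
$$
For $h>1$ we simply use $\mathbb EZ^2\le4$. This proves part 3. ∎

### A.2 Proof of Theorem 5

Let $x$ and $x_i$ be the linear means of $\mu$ and $\mu_i$. Faithfulness follows from part 1 of Proposition 4 and $|x-z|\le\int|y-z|\,d\mu(y)$. By part 3, concavity, and Theorem 1 with $\mathcal W=\Delta$ and $R=1$,
$$
\frac1n\sum_i\mathbb E|R_\xi(x)-R_\xi(x_i)|^2
\le C\psi_M\Big(\frac1n\sum_i|x-x_i|^2\Big)\le C\psi_M(\lambda).
$$
With $B$ bags, the empirical means $\hat x,\hat x_i$ are unbiased and have variance at most $1/B$. Hence $\mathbb E|\hat x-\hat x_i|^2\le|x-x_i|^2+4/B$, however the two runs are coupled. Conditioning on the bags and applying concavity again proves the last claim. ∎

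### A.3 Proof of Theorem 6

Fix a coordinate $v$. For a data set $D$ and $m\le t\le|D|$, let
$$
a_t(D)=\max_{|U|=t}\ \min_{S\subset U,\ |S|=m}\mathcal A(D_S)_v\in[0,1].
$$
For $|D|=n$ and $m\le t\le n-1$,
$$
a_{t+1}(D)\le a_t(D^{\setminus i})\le a_t(D).
$$
The right inequality holds because fewer sets $U$ are available after deletion. For the left one, take a maximizing set of size $t+1$ and remove $i$, or any element if $i$ is absent. This cannot decrease the minimum.

For data sets of either size, put $x_v(D)=(n-m)^{-1}\sum_{t=m}^{n-1}a_t(D)$. Telescoping gives
$$
|x_v(D)-x_v(D^{\setminus i})|\le\frac1{n-m}\le\frac2n .
$$
Each $a_t(D)$ is the $v$th coordinate of some $\mathcal A(D_S)$. Hence $|x(D)-z|\le\sqrt V\max_{|S|=m}|\mathcal A(D_S)-z|$ for all $z\in M$.

Project $x(D)$ onto $\Delta$ and apply $R_\xi$. The projection is $1$-Lipschitz and fixes $M$, so Proposition 4 gives both faithfulness and the stability bound. ∎

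### A.4 Proof of Lemma 7

Take $D=(1,\dots,n)$. Give $\lfloor n/2\rfloor$ indices the label $\epsilon_i=1$ and equally many the label $\epsilon_i=-1$. If $n$ is odd, give the last index the label $0$. Let $n'=2\lfloor n/2\rfloor$.

Let $T$ be the set of indices omitted by the bag, and put $S=\sum_{i\in T}\epsilon_i$. This is a function of the bag. By symmetry, $\mathbb E\operatorname{sign}S=0$, and there is $\theta\le1$ such that
$$
\mathbb E[\operatorname{sign}S\mid i\in T]=\epsilon_i\theta\quad\text{for all }i.
$$
Multiplying by $(1-p)\epsilon_i$ and summing yields $\mathbb E|S|=n'(1-p)\theta$.

*Size of $\theta$.* Condition on $|T|=t$ and put $t'=\min(t,n-t)$. Up to sign, $S$ is a sum of $t'$ labels drawn without replacement. Therefore
$$
\mathbb E[S^2\mid t]=\frac{t(n-t)n'}{n(n-1)}\ge\frac{t'}2,
\qquad
\mathbb E[S^4\mid t]\le3t'^2 .
$$
The second bound uses the fact that the expectation of a convex function of the sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Hölder's inequality gives $\mathbb E[|S|\mid t]\ge\sqrt{t'/24}$. Thus
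$$
\theta\ge\frac{\mathbb E\sqrt{t'}}{\sqrt{24}\,n(1-p)} .
$$

For subbagging, $t'\ge m(n-m)/n$, so $\theta^2\ge m/(24n(n-m))\ge\lambda/48$.

For the bootstrap, use $\sqrt{t'}\ge t(n-t)/n^{3/2}$. Nonpositive correlation gives $\mathbb E[t(n-t)]\ge n(n-1)p(1-p)$. Since $1/2\le p\le3/4$,
$$
\theta^2\ge\frac{p(1-p)(n-1)^3}{24n^3}\,\lambda\ge\frac\lambda{1024}.
$$

*The algorithm.* Let $\mathcal A$ output a sample from
$$
\mu+\frac{\operatorname{sign}S}{\theta}(\nu-\mu).
$$
This is a probability measure because $|\nu-\mu|\le\theta\mu$. The law of the output on a random bag is $\mu$, and $\mu_i=\nu$ whenever $\epsilon_i=1$. These indices make up at least a third of the sample, which proves the lemma. ∎

### A.5 Proof of Lemma 8

**(a)** Take $\varepsilon_0\le|f(1)-f(-1)|/4$. The increments on the $2N$ edges between $-N$ and $N$ sum to at least $|f(1)-f(-1)|/2$. Apply Cauchy–Schwarz.

**Preparation for (b) and (c).** A compact polyhedron is a neighborhood retract. Choose $\rho>0$ such that the closed $\rho$-neighborhood $U$ of $M$ in $\mathbb R^V$ retracts continuously onto $M$. A map into $M$ that is null-homotopic in $U$ is then null-homotopic in $M$.

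Let $\bar u:\mathbb R^k\to\mathbb R^V$ be the multilinear interpolation of $u$, and let $O=\{x:|x|_\infty\ge N\}$. On $O$, the map $F$ is $(C/N)$-Lipschitz, and $\bar u$ uses only values of $u$ at lattice points of $O$. Take $\varepsilon_0\le\rho/4$ and $N_0$ large. Then $|\bar u-F|\le\rho/2$ on $O$, and $g(e)\le\rho$ for all edges in $O$.

Straight segments give a homotopy in $U$ between $\bar u|_O$ and $F|_O$. The boundary of any rectangle containing $[-N,N]^k$ lies in $O$ and projects radially and homeomorphically onto $\partial[-1,1]^k$. Consequently:

(∗) If $f$ is not null-homotopic, the restriction of $\bar u$ to such a boundary is not null-homotopic in $U$.

**(b)** Suppose $g(e)\le\rho/k$ on $E_N$. On each unit cube in $[-N,N]^k$, the map $\bar u$ then stays within $\rho$ of its value at one corner. Thus $\bar u$ maps all of $[-N,N]^k$ into $U$, contradicting (∗).

**(c)** Define a continuous map $\Phi$ from the union of $O$ and all grid edges into $U$. Let $\Phi=\bar u$ on $O$ and on edges with $g(e)\le\rho$. On each remaining edge, use any path in $M$ between the two endpoint values.

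Call a lattice square *essential* if $\Phi$ on its boundary is not null-homotopic in $U$. A square contained in $O$ is not essential. Neither is a square whose boundary increments sum to at most $\rho$, because its boundary is mapped into a ball contained in $U$.

Fix an integer $1\le\ell\le N$. There are $\ell^2$ lattice translates of the standard tiling by squares of side $\ell$. Each contains an essential square. Otherwise, we could fill in every tile of a large rectangle and contradict (∗). Different tilings have no square in common, so there are at least $\ell^2$ essential squares of side $\ell$. They all meet $(-N,N)^2$ and hence lie in $[-2N,2N]^2$.

Each essential square has a side on which the average of $g$ is at least $a_\ell:=\rho/(4\ell)$. A segment of length $\ell$ is a side of only two squares, so there are at least $\ell^2/2$ such segments.

Now set $g=0$ outside $E_N$. Let $g^*(e)$ be the supremum of the averages of $g$ over runs of consecutive collinear edges that start at $e$ and proceed in the positive direction. A segment of length $\ell$ is determined by its first edge. Therefore
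$$
\#\{e:g^*(e)\ge a_\ell\}\ge\ell^2/2\qquad(1\le\ell\le N).
$$
Summing over these level sets,
$$
\sum_eg^*(e)^2\ge\sum_{\ell=1}^N(a_\ell^2-a_{\ell+1}^2)\frac{\ell^2}2
=\frac{\rho^2}{32}\sum_{\ell=1}^N\frac{2\ell+1}{(\ell+1)^2}
\ge\frac{3\rho^2}{128}\log N .
$$
The one-sided discrete maximal inequality of Hardy and Littlewood (1930), applied on each grid line, states that $\sum_eg^*(e)^2\le4\sum_eg(e)^2$. This proves (c). ∎

### A.6 Proof of Theorem 9

**Choice of boundary map.** For parts 1 and 2, choose $k$ and $f$ as follows.

- If $j(M)=2$, take $k=1$ and $f(-1)\ne f(1)$.
- If $j(M)=0$, take $k=1$ and $f(\pm1)$ in different components.
- If $j(M)=1$, take $k=2$ and a loop $f$ that is not null-homotopic.

For part 3, Whitehead's theorem shows that a noncontractible finite complex admits, for some $k\ge1$, a map $f:\partial[-1,1]^k\to M$ that is not null-homotopic. In every case, simplicial approximation lets us take $f$ Lipschitz.

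In each model, we will construct a random grid map $u$ that satisfies (1) for every seed and obeys
$$
\mathbb E\,g(e)^2\le C\beta^2\quad\text{for every edge }e. \tag{5}
$$
Since $|E_N|\le CN^k$, Lemma 8 then gives $\beta^2\ge cN^{-2}$, $\beta^2\ge cN^{-1}$, and $\beta^2\ge cN^{-2}\log N$ in the three cases above. Equivalently,
$$
\beta^2\ge c\,\psi_M(N^{-2}). \tag{6}
$$
For an unseeded procedure, $u$ is deterministic, and (5) with Lemma 8(b) gives $\beta^2\ge c$. This will prove part 3.

**A family of laws.** Fix $0<\eta<\min\{1/5,\varepsilon_0/(4L)\}$ and an $\eta$-net $y_1,\dots,y_J$ of $M$. Define
$$
\phi_a(y)=\frac{(2\eta-|y-y_a|)_+}{\sum_b(2\eta-|y-y_b|)_+}.
$$
The denominator is at least $\eta$ on $M$, so these functions are Lipschitz. For $x\in\mathbb R^k$, put $\gamma(x)=(1-\eta^2)\min\{|x|_\infty,1\}$ and
$$
w_a(x)=\gamma(x)\phi_a(F(x))+\frac{1-\gamma(x)}J,
\qquad
\nu_x=\sum_aw_a(x)\delta_{y_a}.
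$$
The first term of $w_a$ is taken to be zero at $x=0$.

The weights are at least $w_0:=\eta^2/J$. They are also $\Lambda$-Lipschitz on $\mathbb R^k$ for some constant $\Lambda$, since the factor $\gamma$ cancels the singularity of the radial projection. For $|x|_\infty\ge1$, the law $\nu_x$ puts mass at least $1-\eta^2$ within distance $2\eta$ of $F(x)$. As $\operatorname{diam}M\le\sqrt2$, this implies
$$
\int|y-F(x)|^2\,d\nu_x(y)\le6\eta^2. \tag{7}
$$

**Aggregation rules.** Take $\theta$ from Lemma 7, let $N=\max\{N_0,\lceil\Lambda/(w_0\theta)\rceil\}$, and set $u(x)=G(\nu_{x/N};\xi)$. Faithfulness and (7) give (1).

For adjacent $x,x'$, we have $|\nu_{x'/N}-\nu_{x/N}|\le\theta\nu_{x/N}$, so Lemma 7 gives (5). Finally, $N\le C/\theta\le32C/\sqrt\lambda$. Hence (6) proves part 1.

Suppose instead that faithfulness may fail with probability $\delta$ for each pair $(\mu,z)$. Redefine $u=F$ outside $[-2N,2N]^k$, which does not affect the edges in $E_N$. Since $k\le2$ in part 1, a union bound shows that (1) holds with probability at least $1/2$ when $\delta\le c\lambda$. This is enough for (6).

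**Wrappers.** Use the data alphabet $\{y_1,\dots,y_J\}$. Let $\mathcal A$ return a point of $M$ whose closed $2\eta$-ball contains more than half of its input entries. If there is no such point, it returns $y_1$.

Take $N=n$. For $x\in\mathbb Z^k$, let $D(x)$ be the sequence of length $n$, sorted by letter, that has $\lfloor nw_a(x/n)\rfloor$ copies of $y_a$ for each $a<J$ and is completed with copies of $y_J$. Set $u(x)=W(\mathcal A,D(x);\xi)$.

If $|x|_\infty\ge n$, at most $n\eta^2+J$ entries lie farther than $2\eta$ from $F(x)$. For large $n$, this is less than $m/2$. Every subsequence of length $m$ therefore has a majority within $2\eta$ of $F(x)$. Two majorities intersect, so the output of $\mathcal A$ on that subsequence is within $4\eta$ of $F(x)$. Faithfulness gives (1).

For adjacent $x,x'$, one can pass from $D(x)$ to $D(x')$ by at most $J(\Lambda+1)$ replacements of one letter, sorting after each. Every count can be kept between its initial and final values. For large $n$, all counts are then at least $nw_0/2$.

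Two consecutive data sets in this chain have a common subsequence $D^-$ of length $n-1$. It is obtained from either one, say $D$, by deleting any of at least $nw_0/2$ entries. Hence
$$
\mathbb E|W(\mathcal A,D;\xi)-W(\mathcal A,D^-;\xi)|^2\le2\beta^2(W)/w_0 .
$$
The triangle inequality in $L^2$ gives (5), and (6) proves part 2. ∎

### A.7 Proof of Proposition 10

The map $u(x)=x+(1-|x|)\xi$ is $2$-Lipschitz. By (2), $R(x)=u(x)/|u(x)|$ satisfies
$$
|R(x)-R(x')|\le4|x-x'|/|u(x)|.
$$
On the sphere $u(z)=z$, which gives $4$-faithfulness.

If $|x|\ge3/5$, then $|u(x)|\ge2|x|-1\ge1/5$. If $|x|<3/5$, the projection of $u(x)$ onto the seed subspace is uniform in a three-dimensional ball of radius $a\ge2/5$. The average of $|\cdot|^{-2}$ over such a ball is largest when the ball is centered at the origin, where it equals $3/a^2$.

In both cases $\mathbb E|u(x)|^{-2}\le25$. Thus $\mathbb E|R(x)-R(x')|^2\le400|x-x'|^2$, and Theorem 1 on the unit ball finishes the proof. ∎

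### A.8 Proof of Theorem 11

Here $C_r$ denotes quantities bounded by polynomials in $r$. Let $R(X)$ be the output of Algorithm 2. The mean $X$ lies in the convex set $\{0\preceq X\preceq I,\ \operatorname{tr}X=r\}$, all of which is within $\sqrt r$ of $(r/d)I$.

If $P,P'$ are leading rank-$r$ eigenprojectors of symmetric matrices $\Sigma,\Sigma'$ and $e_r(\Sigma)>e_{r+1}(\Sigma)$, then
$$
\|P-P'\|_F\le\frac{2\|\Sigma-\Sigma'\|_F}{e_r(\Sigma)-e_{r+1}(\Sigma)}. \tag{8}
$$
Indeed, $\operatorname{tr}\Sigma(P-P')\ge\frac12(e_r(\Sigma)-e_{r+1}(\Sigma))\|P-P'\|_F^2$ by the curvature lemma of Vu and Lei (2013), while $\operatorname{tr}\Sigma'(P-P')\le0$.

**Properties of $Y$.** At most $3r$ eigenvalues of $X$ exceed $1/3$, so $s:=\operatorname{rank}Y\le4r$. Also $\|Y\|_{\rm op}\le2$ and
$$
e_r(Y)\ge\max\{e_r(X)-\tfrac13,\ \tfrac23-e_r(X)\}\ge\tfrac16 .
$$
The positive-part map and $e_r$ are $1$-Lipschitz in the Frobenius norm. Thus, for two inputs with $h=\|X-X'\|_F$, we have $\|Y-Y'\|_F\le(1+\sqrt r)h$.

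**Faithfulness.** Let $P\in M$. If $\|X-P\|_F\le1/3$, then $e_r(X)\ge2/3$ and $e_{r+1}(X)\le1/3$. So $Y$ has rank $r$, and $R(X)$ is the leading eigenprojector of $X$. Applying (8) with $\Sigma=P$ gives $\|R(X)-P\|_F\le2\|X-P\|_F$. Otherwise, $\|R(X)-P\|_F\le\sqrt{2r}\le5\sqrt r\,\|X-P\|_F$. Jensen's inequality now gives faithfulness.

**Reduction to an eigenvalue ratio.** Let $\Sigma=Y\Gamma\Gamma^\top Y$, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, and put $q=\sigma_{r+1}/\sigma_r$. Define $\Sigma'$ in the same way from $Y'$. Almost surely, $R(X)$ and $R(X')$ are leading eigenprojectors of these matrices, also when $Y$ or $Y'$ has rank $r$.

Let $H$ be the compression of $\Gamma\Gamma^\top$ to the range of $Y$. It is a standard $s\times s$ Wishart matrix with $5r$ degrees of freedom. The projection of $\Gamma$ onto $\operatorname{range}Y+\operatorname{range}Y'$ has squared Frobenius norm $\operatorname{tr}H+T$. Here $T$ is independent of $H$ and is chi-square with at most $20r^2$ degrees of freedom. Hence
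$$
\|\Sigma-\Sigma'\|_F\le4\|Y-Y'\|_F(\operatorname{tr}H+T).
$$
Put $\tau=1/(20sr)$ and $\omega=(1+\sigma_r^{-2})e^{\tau\operatorname{tr}H}$. Combining (8) with $\|R(X)-R(X')\|_F^2\le2r$ and $(1+\operatorname{tr}H)^2\le C_re^{\tau\operatorname{tr}H}$ gives
$$
\|R(X)-R(X')\|_F^2\le C_r(1+T)^2\,\omega\,\min\Big\{1,\frac{h^2}{(1-q)^2}\Big\}. \tag{9}
$$

We first bound $\mathbb E\omega$. Let $H_1$ be the $r\times r$ block of $H$ on $r$ leading eigenvectors of $Y$. Interlacing gives $\sigma_r\ge e_r(H_1)/36$. The inverse Wishart moment formula (von Rosen, 1988) gives
$$
\mathbb E\operatorname{tr}H_1^{-2}=\frac{r(5r-1)}{4r(4r-1)(4r-3)}\le1 .
$$
Moreover, $\mathbb Ee^{\tau\operatorname{tr}H}=(1-2\tau)^{-5sr/2}\le2$, and tilting by $e^{\tau\operatorname{tr}H}$ rescales $H$ by $(1-2\tau)^{-1}\ge1$. Thus $\mathbb E\omega\le2(1+36^2)$.

**Eigenvalue repulsion.** If $s=r$, then $q=0$. Suppose $s>r$, and work under the probability measure $\mathbb P_\omega$ with density $\omega/\mathbb E\omega$. By the Wishart density and the spectral change of variables (Muirhead, 1982, Chapter 3), the eigenvalues and eigenvectors of $\Sigma$ on the range of $Y$ have joint density proportional to
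$$
(1+\sigma_r^{-2})\,e^{-(1/2-\tau)\operatorname{tr}(Y^{-2}\Sigma)}
\prod_{i\le s}\sigma_i^{(5r-s-1)/2}\prod_{i<l\le s}(\sigma_i-\sigma_l),
$$
with respect to Lebesgue and Haar measure.

Condition on the eigenvectors, on $\sigma_1,\dots,\sigma_r$, and on the ratios $\sigma_l/\sigma_{r+1}$ for $r<l\le s$. The lower $s-r$ eigenvalues are then proportional to $q$. The Jacobian, the powers of these eigenvalues, and their mutual differences contribute $q$ to the power
$$
(s-r-1)+\frac{(s-r)(5r-s-1)}2+\binom{s-r}2=b-1,\qquad b:=2r(s-r)\le6r^2 .
$$
The difference $\sigma_r-\sigma_{r+1}$ contributes a factor $1-q$. All remaining factors are nonincreasing in $q$.

The conditional law of $q$ is therefore stochastically dominated by the $\mathrm{Beta}(b,2)$ law, whose density is $b(b+1)q^{b-1}(1-q)$. Consequently,
$$
\mathbb P_\omega(1-q\le t)\le\tfrac12b(b+1)t^2 .
$$
Apply (4) under $\mathbb P_\omega$, with $j=1$ and $Z=\min\{1,h/(1-q)\}$. Since $T$ is independent of $H$, (9) yields, for both $s=r$ and $s>r$,
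$$
\mathbb E\|R(X)-R(X')\|_F^2\le C_r\psi_1(h^2).
$$
Concavity and Theorem 1 with radius $\sqrt r$ now give $\beta^2\le C_r\psi_1(r\lambda)\le rC_r\psi_1(\lambda)$. ∎
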